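\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\Rank}{\mathsf{Rank}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Lik}{\mathrm{Lik}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Assortment Bandits with Hidden Customer Types:\\ Near-$\sqrt T$ Regret for Every Plackett--Luce Mixture,\\ and the Price of the Subset Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online assortment optimization when each customer belongs to one of $L$ unobserved types. The learner offers up to $m$ of $K$ items and sees only the chosen one. This covers the latent-class logit and the ranking-based model, two standard extensions of the Plackett--Luce (PL) model. Treating assortments as independent arms gives regret $\sqrt{K^mT}$, which is exponential in $m$.

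We prove that for every $L$ and $\delta>0$, mixtures of $L$ PL models admit regret $K^{C(L,\delta)}T^{1/2+\delta}$, uniformly in $m$. No assumption is made on the scores, the No-Choice item, the type frequencies or identifiability. For bounded scores and for rankings, we obtain $\sqrt T$ rates with an explicit exponent $O(L)$.

We also prove that the exponent must grow linearly with $L$. For $L$ rankings, the minimax regret at large horizons is $K^{\Theta(\min\{m,L\})}\sqrt T$ up to a logarithmic factor, and the lower bound extends to PL mixtures. For rankings, regret thus grows exponentially with the subset size until that size is of the order of the number of types, and then saturates.
\end{abstract}

\section{Introduction}

Retailers and recommender systems learn about their users by displaying a few items and recording which one is picked. Most of the regret theory for this problem assumes that all users follow one Plackett--Luce (PL, or multinomial logit) model. Real populations consist of segments with different tastes, and the segment of an arriving user is rarely known. The usual remedy is a mixture, either of PL models or of preference rankings. With enough components, either family approximates every random utility model \cite{MT00,FJS13}.

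\textbf{Problem (Informal): Active Optimal Assortment (AOA) with hidden types.}
There are $K$ items and $L$ customer types, with unknown preferences and frequencies. In each round the learner offers at most $m$ items. A customer of a random type picks one of them or the No-Choice item, and the type is never revealed. The learner competes with the assortment of highest expected revenue.

\textbf{Related Works and Limitations:}

\textbullet\ For one PL model whose No-Choice item is the strongest, the optimal regret is $\tilde\Theta(\sqrt{KT})$ \cite{AAGZ19,CW18}. Saha and Gaillard \cite{SG24} allow scores up to $\theta_{\max}$ times that of No-Choice and obtain $\tilde O(\sqrt{\theta_{\max}KT})$. They ask for extensions to general choice models, and for the tradeoff between $m$ and regret in such models. Regret bounds exist for nested logit \cite{CSWZ21} and Markov chain models \cite{GL21}, and for mixtures with \emph{observed} types \cite{KU20}. None of these covers hidden types.

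\textbullet\ Work on learning mixtures of logits or rankings \cite{OS14,CKT18a,CKT18b,Tang20,SGEK22} aims to recover the model. It typically restricts the number or the separation of the components, and it does not charge for lost revenue. This charge matters: the assortments that identify a mixture can all be far from optimal.

\textbullet\ When PL scores change adversarially, regret exponential in $m$ is unavoidable \cite{HWC21,CP26}. These are the lower bounds closest to ours, and like ours they hide one good subset. They do not address a bounded number of types.

This leaves two questions.
\begin{center}
\emph{(1) With a fixed number of hidden PL types, is regret close to $\mathrm{poly}(K)\sqrt T$ possible\\ without any assumption on the mixture?}

\emph{(2) How does regret depend on the subset size and on the number of types?}
\end{center}

\textbf{Contributions:}
\begin{enumerate}
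\item \textbf{Every finite PL mixture.} One optimistic algorithm has regret $K^{C(L,\delta)}T^{1/2+\delta}$ for every $\delta>0$, every $m$ and every mixture of $L$ PL models (Theorem~\ref{thm:main}). To our knowledge, this is the first regret bound for hidden types that is polynomial in $K$ and $m$.

\item \textbf{Explicit $\sqrt T$ rates.} For bounded scores and for rankings, the factor $T^\delta$ disappears and the exponent is $O(L)$ (Theorems~\ref{thm:bounded} and~\ref{thm:rank}).

\item \textbf{The tradeoff with the subset size.} We construct $O(d)$ rankings that hide one good assortment among about $(K/2d)^d$, even though the winner is observed (Theorem~\ref{thm:lower}). For rankings this determines the exponent of $K$ up to a constant factor. The exponent must also grow with $L$ when No-Choice is the strongest item for every type (Theorem~\ref{thm:lowerb}).
\end{enumerate}

\begin{center}
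\begin{tabular}{lll}
\toprule
The $L$ types are & Upper bound (up to logarithms) & Lower bound (large $K$, $T$)\\
\midrule
arbitrary PL models & $K^{C(L,\delta)}\,T^{1/2+\delta}$ & $K^{\Omega(\min\{m,L\})}\sqrt T$\\
rankings & $K^{O(\min\{m,L\})}\sqrt T$ & $K^{\Omega(\min\{m,L\})}\sqrt T$\\
PL models with scores $\le1$ & $K^{O(\min\{m,L\})}\sqrt T$ & $K^{\Omega(\min\{m,\sqrt L\})}\sqrt T$\\
\bottomrule
\end{tabular}
\end{center}

The exponents of $K$ match in the second row only, and $C(L,\delta)$ is not explicit. The results are statistical: the algorithm does not run in polynomial time. Exact assortment optimization is already NP-hard for two known PL types \cite{RSTT14}.

\section{Problem Setup}

\textbf{Notation.} Let $K\ge2$, $T\ge3$ and $n=K+1$. Item $0$ is the No-Choice item. For $S\subseteq[K]$ we write $\bar S=S\cup\{0\}$ and $x_i(S)=\ind\{i\in\bar S\}$. Constants in $O(\cdot)$ are absolute.

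\subsection{Formulation}

A \emph{choice model} $p$ assigns to each $S$ a distribution $p(S)$ on $\bar S$, viewed as a vector in $\R^n$. We consider three classes. In each, type $c\in[L]$ has frequency $w_c\ge0$, with $\sum_cw_c=1$.
\begin{itemize}
\item $\PL_L$: type $c$ has scores $\theta_{c,0}=1$ and $\theta_{c,i}\in[0,\infty)$, and
\[
p_i(S)=\sum_{c=1}^Lw_c\frac{\theta_{c,i}\,x_i(S)}{\Theta_c(S)},\qquad \Theta_c(S)=\sum_{j\in\bar S}\theta_{c,j}.
\]
\item $\PL_L(\theta_{\max})$: the subclass with $\theta_{c,i}\le\theta_{\max}$ for all $c$ and all $i\in[K]$.
\item $\Rank_L$: each type has a strict ranking of $\{0,\dots,K\}$ and picks its favorite in $\bar S$.
\end{itemize}
A ranking is a limit of PL models with geometrically spaced scores, so $\Rank_L$ lies in the closure of $\PL_L$.

\subsection{Feedback Model}

The learner knows the class $\cM$ but not the true model $p^*\in\cM$. In round $t$ it offers $S_t$ with $|S_t|\le m$ and observes the winner $i_t\sim p^*(S_t)$.

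\subsection{Performance Objective}

Items have known revenues $r_i\in[0,1]$, with $r_0=0$. Let $\cR(S,p)=\langle r,p(S)\rangle$. We use the weighted regret of \cite{SG24},
\[
\Reg_T=\E\sum_{t=1}^T\Big(\max_{|S|\le m}\cR(S,p^*)-\cR(S_t,p^*)\Big).
\]
The minimax regret is $\Reg_T^*(\cM)=\sup_r\inf_{\text{algorithms}}\sup_{p^*\in\cM}\Reg_T$.

\section{AOA with Hidden Types: An Optimistic Algorithm with $\sqrt T$ Regret}

The algorithm never tries to identify the types. We analyze it by counting how often a model that fits the past assortments can be wrong about the next one. Complete proofs of all results are in the appendix.

\subsection{Algorithm Design}

We use optimistic maximum likelihood (see, e.g., \cite{LNSJ23}). Let $\cN\subseteq\cM$ be a $T^{-2}$-net for the distance $\max_S\|p(S)-q(S)\|_1$. Appendix~\ref{app:pre} shows that, however large the scores are, we can choose it so that
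\[
\beta:=\log(T|\cN|)=O\big(LK\log(LKT)\big).
\]

\begin{algorithm}[h]
\caption{Optimistic likelihood for hidden types}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE $\Lik_t(p)\leftarrow\prod_{s<t}p_{i_s}(S_s)$ for all $p\in\cN$
\STATE $\cC_t\leftarrow\{p\in\cN:\Lik_t(p)\ge e^{-\beta}\max_{q\in\cN}\Lik_t(q)\}$
\STATE Choose $(p^t,S_t)$ maximizing $\cR(S,p)$ over $p\in\cC_t$ and $|S|\le m$
\STATE Offer $S_t$ and observe $i_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis: Concentration and Counting Lemmas}

The three lemmas of this subsection adapt standard tools.

\begin{lemma}\label{lem:conc}
Let $p^*\in\cN$. With probability at least $1-2/T$, for all $t$ we have $p^*\in\cC_t$ and
$\sum_{s<t}\|p^t(S_s)-p^*(S_s)\|_1^2\le12\beta$.
\end{lemma}

The next notion is a variant of the eluder dimension \cite{RV13}. Take models $p^t\in\cM$ and sets $|A_t|\le m$, and put $\Delta^t=p^t-p^*$. We call $(p^t,A_t)_t$ an \emph{$(\eps,\eta)$-sequence} if, for every $t$,
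\begin{equation}\label{eq:seq}
\langle r,\Delta^t(A_t)\rangle>\eps\qquad\text{and}\qquad\sum_{s<t}\|\Delta^t(A_s)\|_1^2\le\eta^2\eps^2 .
\end{equation}
The first condition implies $\|\Delta^t(A_t)\|_1>\eps$. Both conditions pass to subsequences.

\begin{lemma}\label{lem:regret}
Let $\eta\in(0,1]$ and $N\ge1$. Suppose that for all $p^*\in\cM$ and $\eps\in[1/T,1]$, every $(\eps,\eta)$-sequence with at most $T$ terms has at most $N$ terms. Then Algorithm~\ref{alg} has $\Reg_T=O(\eta^{-1}\sqrt{\beta NT})$.
\end{lemma}

The sets in such a sequence are distinct, so $N=n^m$ is always valid. Better bounds will come from the following form of the elliptical potential argument \cite{APS11}.

\begin{lemma}\label{lem:rank}
Let $X\in\R^{N\times N}$ have rank at most $\rho$ and entries at most $Y$ in absolute value. If $X_{tt}=1$ and $\sum_{s<t}X_{ts}^2\le1$ for all $t$, then $N\le3\rho\log(1+N^2Y^2)$.
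\end{lemma}

\subsection{Analysis: Bounded Scores}

\begin{theorem}\label{thm:bounded}
On $\PL_L(\theta_{\max})$, Algorithm~\ref{alg} satisfies
\[
\Reg_T=O\Big((1+m\theta_{\max})^L\sqrt{L(K+1)^{L+1}T}\,\log(LKT)\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Multiply the revenue error of $p^t$ by the product of its $L$ denominators. The result lies in a fixed space of dimension at most $2n^L$, and errors are distorted by at most $(1+m\theta_{\max})^L$. Lemma~\ref{lem:rank} then applies.
\end{proof}

\subsection{Analysis: Rankings}

\begin{theorem}\label{thm:rank}
On $\Rank_L$, Algorithm~\ref{alg} satisfies
\[
\Reg_T=O\Big(\sqrt{L^3(K+1)^{\min\{m+1,\,L+2\}}\,T\log(LKT)}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The distribution $p^*(S)$ is determined by its support, which has at most $L$ items. Label each term of a sequence by this support and by one further item that the model wrongly expects to be chosen, if there is one. No label can occur twice.
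\end{proof}

\section{Generalization: No Dependence on $\theta_{\max}$}

Theorem~\ref{thm:bounded} is vacuous when some type has very large scores. The argument for rankings fails once types randomize. Our main result covers both extremes and all mixtures in between.

\begin{theorem}\label{thm:main}
For every $L\ge1$ and $\delta\in(0,1)$ there is a constant $C(L,\delta)$ such that, for all $K$, $m$, $T$, $r$ and $p^*\in\PL_L$, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le K^{C(L,\delta)}\,T^{1/2+\delta}.
\]
\end{theorem}

The algorithm does not depend on $\delta$. For fixed $L$ and $K=T^{o(1)}$, its regret is therefore at most $T^{1/2+o(1)}$, even if all $2^K$ assortments are allowed.

\begin{proof}[Proof sketch]
As in the polynomial method for set systems \cite{FW81}, we seek for each $t$ a low-degree polynomial that equals $1$ at $A_t$ and is tiny at all earlier sets. Clearing denominators no longer works, because a denominator at an earlier set can be arbitrarily larger than at $A_t$.

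A type with such a denominator hardly ever chooses an item of $\bar A_t$, so we may delete it from the model. The reduced model is still wrong at $A_t$: either the deleted mass is small and the original error remains, or the total mass is visibly less than one. We thus delete a set $I$ of types, cap the remaining scores at $B^\tau$ for a large base $B$, and clear the capped denominators.

Write $w_c\approx\eps B^{u_c}$ and $\Theta_c(S)/\Theta_c(A_t)\approx B^{\ell_c}$. At an earlier set $S$, the resulting polynomial is at most about $B^{\varphi_{I,\tau}(u,\ell)}$, where
\begin{equation}\label{eq:phi}
\varphi_{I,\tau}(u,\ell)=L\tau-u(I)+\max\Big(\{-\delta\}\cup\{u_c-\ell_c:c\in I\}\cup\{u_c:c\notin I,\ \ell_c\ge\tau\}\Big)
\end{equation}
and $u(I)=\max(\{0\}\cup\{u_c:c\in I\})$. One such polynomial can be small at some earlier sets and huge at others. Lemma~\ref{lem:balance} shows that a product of boundedly many is small at all of them.
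\end{proof}

\begin{lemma}[Balancing lemma]\label{lem:balance}
There is an integer $J=J(L,\delta)$ with the following property. For every $u\in[-\delta,1]^L$ there is a list of at most $J$ pairs $(I_k,\tau_k)$, with $I_k\subseteq[L]$, $\tau_k\in(0,1]$ and repetitions allowed, such that
\[
\sum_k\varphi_{I_k,\tau_k}(u,\ell)\le-1\qquad\text{for all }\ell\in[0,1]^L.
\]
\end{lemma}

\begin{rem}
The proofs of Theorems~\ref{thm:rank} and~\ref{thm:main} use the first condition of \eqref{eq:seq} only through $\|\Delta^t(A_t)\|_1>\eps$. They remain valid if the revenues and the family of allowed assortments change arbitrarily and are announced before each round. Item $0$ plays no special role in them either. With positive scores and nonempty assortments, it can be removed from the model.
\end{rem}

\section{Lower Bounds: The Tradeoff between Subset Size and Regret}

With one PL type, the winner carries information about each offered item separately. We show that a few additional types can cancel this information exactly.

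\begin{theorem}\label{thm:lower}
Let $d\ge1$ satisfy either (a) $m\ge2d$ and $L\ge5d+2$, or (b) $m=d$ and $L\ge4d+2$. If $K\ge8d$ and $T\ge K^{3d+4}$, then
\[
\Reg_T^*(\PL_L)\ \ge\ \Reg_T^*(\Rank_L)\ \ge\ \frac1{512\,d^{3/2}}\sqrt{\Big\lfloor\frac K{2d}\Big\rfloor^d\,T}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Frequent types make it costly to offer anything but one product from each of $d$ groups. Rare types $0,1,\dots,2d$ then test the offer against a secret $a$, in $2d$ stages.

Before stage $b$, exactly one of the types $0,\dots,b-1$ has not yet bought. If the offer passes test $b$, type $b$ buys the tested product. If it fails, the waiting type buys \emph{the same product} and type $b$ waits in its place. The sales are identical in the two cases.

Type $0$ is still waiting at the end exactly when every test is passed, and only type $0$ then makes an extra purchase. A partly correct guess of $a$ therefore looks like any other wrong guess.
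\end{proof}

\begin{rem}
Fix $m\ge2$ and $L\ge7$, and take $d=\min\{\lfloor m/2\rfloor,\lfloor(L-2)/5\rfloor\}$. For large $K$ and $T\ge K^{3d+4}$, Theorems~\ref{thm:rank} and~\ref{thm:lower} give
\[
\Reg_T^*(\Rank_L)=K^{\Theta(\min\{m,L\})}\sqrt T
\]
up to a factor $\sqrt{\log T}$, with absolute constants in the exponent. Taking $T=K^{3d+4}$ shows that Theorem~\ref{thm:main} requires $C(L,\delta)\ge d/2-\delta(3d+4)$. Hence $C(L,\delta)=\Omega(L)$ for $\delta\le1/12$. The lower bound holds for every class whose closure contains $\Rank_L$, such as mixtures of $L$ Mallows models.
\end{rem}

Extreme scores are not the only source of difficulty. In the next theorem, No-Choice is the strongest item for every type. A similar quadratic count of components occurs in moment matching for mixtures of product distributions \cite{CM19}.

\begin{theorem}\label{thm:lowerb}
For every $m$ there is $c_m>0$ such that the following holds. If $1\le d\le m$, $L\ge2(d+1)^2$, $K\ge5m$ and $T\ge K^{3d}/c_m^2$, then
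\[
\Reg_T^*(\PL_L(1))\ge c_m\sqrt{K^dT}.
\]
\end{theorem}

A bandit with $N$ arms and rewards in $[0,1]$ admits regret $O(\sqrt{NT})$ \cite{AB10}. So for fixed $m$ and large $K$ and $T$, the minimax regret has exact order $\sqrt{K^mT}$ once $L\ge4m+2$. With scores at most $1$, the same holds once $L\ge2(m+1)^2$.

\section{Conclusion}

A fixed number of hidden PL types is compatible with regret that is polynomial in the catalog size and nearly $\sqrt T$, without any condition on the mixture. The degree of the polynomial must grow linearly with the number of types. For rankings, it is $\Theta(\min\{m,L\})$.

\textbf{Future Works.} We do not know whether $K^{O(L)}\sqrt T$ is achievable on all of $\PL_L$. For bounded scores and large $m$, the exponent lies between order $\sqrt L$ and order $L$. It is also open whether our rates can be attained in time polynomial in $K$ and $T$ for fixed $L$.

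\begin{thebibliography}{99}\small
\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{AAGZ19} S.~Agrawal, V.~Avadhanula, V.~Goyal, A.~Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. \emph{Operations Research}, 2019.
\bibitem{AB10} J.-Y.~Audibert, S.~Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 2010.
\bibitem{CP26} N.~Cesa-Bianchi, M.~Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.
\bibitem{CM19} S.~Chen, A.~Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. STOC, 2019.
\bibitem{CSWZ21} X.~Chen, C.~Shi, Y.~Wang, Y.~Zhou. Dynamic assortment planning under nested logit models. \emph{Production and Operations Management}, 2021.
\bibitem{CW18} X.~Chen, Y.~Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. \emph{Operations Research Letters}, 2018.
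\bibitem{CKT18a} F.~Chierichetti, R.~Kumar, A.~Tomkins. Learning a mixture of two multinomial logits. ICML, 2018.
\bibitem{CKT18b} F.~Chierichetti, R.~Kumar, A.~Tomkins. Discrete choice, permutations, and reconstruction. SODA, 2018.
\bibitem{FJS13} V.~Farias, S.~Jagabathula, D.~Shah. A nonparametric approach to modeling choice with limited data. \emph{Management Science}, 2013.
\bibitem{FW81} P.~Frankl, R.~Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica}, 1981.
\bibitem{GL21} G.~Gallego, W.~Lu. An optimal greedy heuristic with minimal learning regret for the Markov chain choice model. Working paper, 2021.
\bibitem{HWC21} Y.~Han, Y.~Wang, X.~Chen. Adversarial combinatorial bandits with general non-linear reward functions. ICML, 2021.
\bibitem{KU20} N.~Kallus, M.~Udell. Dynamic assortment personalization in high dimensions. \emph{Operations Research}, 2020.
\bibitem{LNSJ23} Q.~Liu, P.~Netrapalli, C.~Szepesv\'ari, C.~Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. STOC, 2023.
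\bibitem{MT00} D.~McFadden, K.~Train. Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics}, 2000.
\bibitem{OS14} S.~Oh, D.~Shah. Learning mixed multinomial logit model from ordinal data. NeurIPS, 2014.
\bibitem{RSTT14} P.~Rusmevichientong, D.~Shmoys, C.~Tong, H.~Topaloglu. Assortment optimization under the multinomial logit model with random choice parameters. \emph{Production and Operations Management}, 2014.
\bibitem{RV13} D.~Russo, B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem{SG24} A.~Saha, P.~Gaillard. Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. arXiv:2402.18917, 2024.
\bibitem{SGEK22} F.~Susan, N.~Golrezaei, E.~Emamjomeh-Zadeh, D.~Kempe. Active learning for non-parametric choice models. arXiv:2208.03346, 2022.
\bibitem{Tang20} W.~Tang. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.
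\end{thebibliography}

\appendix
\section{Preliminaries: Continuity and Nets}\label{app:pre}

\textbf{Continuity.} Suppose $\max_S\|p(S)-q(S)\|_1\le\xi$. The suboptimality of each assortment under $p$ and under $q$ differs by at most $\xi$. For any algorithm, the two laws of the history are within total variation $T\xi/2$. Hence the two regrets differ by at most $2T^2\xi$.

This has two consequences. In upper bounds we may assume $p^*\in\cN$, at an additive cost of $2$. Also, a class and its closure have the same minimax regret, which gives the first inequality of Theorem~\ref{thm:lower}.

\textbf{Nets.} Let $\xi\in(0,1/2]$ and take one PL model with positive scores. Sort the $n$ scores. Replace every ratio of consecutive scores that exceeds $n/\xi$ by $n/\xi$. In any $\bar S$, the items separated from the top item by such a ratio have total probability at most $\xi$, both before and after. The other items keep their proportions. So every choice distribution moves by $O(\xi)$.

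After rescaling, the scores lie in $[1,(n/\xi)^n]$. Round their logarithms to multiples of $\xi$, and round the frequencies $w_c$ to a grid on the simplex with mesh of order $\xi/L$. Each step costs $O(\xi)$.

Thus the closure of $\PL_L$ is covered by $\exp(O(Ln\log(Ln/\xi)))$ balls of radius $O(\xi)$. Take $\xi$ to be a small constant times $T^{-2}$. Choosing one member of $\cM$ from each ball that meets $\cM$ gives $\cN$.

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix $p\in\cN$. Put $Z_t=\Lik_t(p)/\Lik_t(p^*)$ and $h_s=1-\sum_i\sqrt{p_i(S_s)p_i^*(S_s)}$. Both $Z_t$ and $\sqrt{Z_t}\exp(\sum_{s<t}h_s)$ are nonnegative supermartingales starting at $1$, the latter because $(1-h)e^h\le1$. By Ville's inequality and a union bound, with probability at least $1-2/T$ both stay below $e^\beta$ for all $p$ and $t$.

The first bound gives $p^*\in\cC_t$. If $p\in\cC_t$ then $Z_t\ge e^{-\beta}$, so the second gives $\sum_{s<t}h_s\le3\beta/2$. Finally, $\|p(S_s)-p^*(S_s)\|_1^2\le8h_s$ by Cauchy--Schwarz. \qed

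\subsection{Proof of Lemma~\ref{lem:regret}}

At an additive cost of $4$, assume that $p^*\in\cN$ and that the event of Lemma~\ref{lem:conc} holds. By optimism, the regret of round $t$ is at most $e_t=\langle r,\Delta^t(S_t)\rangle\in[0,1]$.

Fix $\eps\in[1/T,1]$ and open $\lfloor12\beta/(\eta\eps)^2\rfloor+1$ empty bins. Process the rounds with $e_t>\eps$ in order. Put round $t$ in a bin whose current members $s$ satisfy $\sum_s\|\Delta^t(S_s)\|_1^2\le\eta^2\eps^2$. Such a bin exists, because the sum over all bins is at most $12\beta$.

Each bin is an $(\eps,\eta)$-sequence. So at most $13\beta N/(\eta\eps)^2$ rounds have $e_t>\eps$, and
\[
\sum_te_t\le1+\int_0^\infty\min\Big\{T,\frac{13\beta N}{\eta^2\eps^2}\Big\}\,d\eps=1+\frac2\eta\sqrt{13\beta NT}.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:rank}}

Let $v_s$ be column $s$ of $X$, and let $V_t=\mathrm{Id}+\sum_{s<t}v_sv_s^\top$. Then $(V_t)_{tt}\le2$. By Cauchy--Schwarz, $1=X_{tt}^2\le(V_t)_{tt}\,v_t^\top V_t^{-1}v_t$. Hence
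\[
\det V_{t+1}=(1+v_t^\top V_t^{-1}v_t)\det V_t\ge\tfrac32\det V_t.
\]
On the other hand, $V_{N+1}=\mathrm{Id}+XX^\top$ has determinant at most $(1+N^2Y^2)^\rho$. Taking logarithms gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

Let $\Gamma=(1+m\theta_{\max})^L$. We may assume $\Gamma\le T$, since $\Reg_T\le T$. Take an $(\eps,1/\Gamma)$-sequence with $\eps\ge1/T$ and $N\le T$ terms.

Let $Q_t(S)\in[1,\Gamma]$ be the product of the $L$ denominators of $p^t$, and put $P_t(S)=Q_t(S)\cR(S,p^t)$. Both are polynomials of degree at most $L$ in $x_1(S),\dots,x_K(S)$. Such polynomials form a space of dimension at most $n^L$. Therefore the functions
\[
f_t(S)=Q_t(S)\langle r,\Delta^t(S)\rangle=P_t(S)-Q_t(S)\,\cR(S,p^*)
\]
span a space of dimension at most $2n^L$.

Put $X_{ts}=f_t(A_s)/f_t(A_t)$. Since $f_t(A_t)>\eps$, we have $|X_{ts}|\le\Gamma\|\Delta^t(A_s)\|_1/\eps\le2T^2$. By \eqref{eq:seq}, $\sum_{s<t}X_{ts}^2\le1$. Lemma~\ref{lem:rank} gives $N=O(n^L\log T)$, and Lemma~\ref{lem:regret} concludes. \qed

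\subsection{Proof of Theorem~\ref{thm:rank}}

Let $\eta=1/(2L+1)$ and take an $(\eps,\eta)$-sequence. Let $W(S)$ be the support of $p^*(S)$, so that $1\le|W(S)|\le L$. At $S$, every true type of positive frequency picks its favorite in $W(S)$. Hence $W(S)$ determines $p^*(S)$.

Call a type of $p^t$ \emph{heavy} if its frequency exceeds $\eta\eps$. For $s<t$ we have $\|\Delta^t(A_s)\|_1\le\eta\eps$, and so
\begin{equation}\label{eq:heavy}
\text{at $A_s$, every heavy type of $p^t$ picks an item of $W(A_s)$.}
\end{equation}
Label term $t$ by $(W(A_t),j)$. Here $j$ is an item outside $W(A_t)$ that a heavy type of $p^t$ picks at $A_t$, and $j=\star$ if there is none. There are at most $n^{L+1}$ labels. Suppose that $s<t$ have the same label $(W,j)$.

If $j\ne\star$, some heavy type of $p^t$ prefers $j$ to all of $W$. Since $j\in\bar A_s$, this contradicts \eqref{eq:heavy}.

If $j=\star$, every heavy type of $p^t$ picks its favorite in $W$ at both $A_s$ and $A_t$. So $\|p^t(A_t)-p^t(A_s)\|_1\le2L\eta\eps$. As $p^*(A_s)=p^*(A_t)$, we get $\|\Delta^t(A_t)\|_1\le(2L+1)\eta\eps=\eps$, contradicting \eqref{eq:seq}.

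Thus the sequence has at most $\min\{n^m,n^{L+1}\}$ terms, and Lemma~\ref{lem:regret} concludes. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

Each $\varphi_{I,\tau}$ is bounded. It is upper semicontinuous in $(u,\ell)$, because the condition $\ell_c\ge\tau$ is closed. Fix $u$ in Steps 1 and 2.

\textbf{Step 1: one pair suffices on average.}
Let $\nu$ be a probability measure on $[0,1]^L$. We find $(I,\tau)$ with $\int\varphi_{I,\tau}(u,\ell)\,d\nu(\ell)<0$. Put
\[
h=\max\big(\{0\}\cup\{u_c:\nu(\ell_c>0)>0\}\big),\qquad E(\ell)=\{c:u_c=h,\ \ell_c>0\}.
\]
Almost surely, $\ell_c=0$ for all $c$ with $u_c>h$. Choose a set $E$ with $\nu(E(\ell)=E)>0$. If $h>0$, the definition of $h$ lets us choose $E$ nonempty, and we do so. Let $I=\{c:u_c<h\}\cup E$. Whether or not $h>0$, we have $u(I)=h$.

Almost surely, every entry of the maximum in \eqref{eq:phi} is at most $h$. So $\varphi_{I,\tau}\le L\tau$.

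On the event $E(\ell)=E$, almost surely $\ell_c=0$ for every $c\notin I$. The third set in \eqref{eq:phi} is then empty, and $\varphi_{I,\tau}\le L\tau-\gamma(\ell)$, where
\[
\gamma(\ell)=\min\big(\{\delta\}\cup\{h-u_c+\ell_c:c\in I\}\big)>0 .
\]
Therefore $\int\varphi_{I,\tau}\,d\nu\le L\tau-\int_{\{E(\ell)=E\}}\gamma\,d\nu$. The last integral is positive and does not depend on $\tau$. Any small enough $\tau$ works.

\textbf{Step 2: from averages to all $\ell$.}
The probability measures on $[0,1]^L$ form a weakly compact set. By upper semicontinuity, the sets $\{\nu:\int\varphi_{I,\tau}\,d\nu<-\gamma_0\}$ are open. By Step 1 they cover it, as $I$, $\tau$ and $\gamma_0>0$ vary. So there are finitely many functions $\varphi_1,\dots,\varphi_k$ of the form \eqref{eq:phi}, and a $\gamma_0>0$, such that $\min_j\int\varphi_j\,d\nu<-\gamma_0$ for all $\nu$.

The vectors $(\int\varphi_j\,d\nu)_{j\le k}$ thus form a convex set disjoint from $[-\gamma_0,\infty)^k$. Separating the two sets gives a probability vector $\lambda$ with $\sum_j\lambda_j\int\varphi_j\,d\nu\le-\gamma_0$ for all $\nu$. Taking point masses, $\sum_j\lambda_j\varphi_j(u,\ell)\le-\gamma_0$ for all $\ell$.

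As the $\varphi_j$ are bounded, we may approximate $\lambda$ by a rational vector and multiply by a large integer. This gives a finite list whose sum is at most $-2$ on $\{u\}\times[0,1]^L$.

\textbf{Step 3: uniformity in $u$.}
The set on which this sum is below $-1$ is open and contains the compact set $\{u\}\times[0,1]^L$. So the same list works for all $u'$ in a neighborhood of $u$. Finitely many such neighborhoods cover $[-\delta,1]^L$. Let $J$ be the largest length of their lists. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $J$ be given by Lemma~\ref{lem:balance}, and set
\[
\kappa=2(L+1)n^{L+2},\qquad B=T\kappa^J,\qquad\eta=B^{-\delta}.
\]
Take an $(\eps,\eta)$-sequence with $\eps\in[1/T,1]$ and at most $T$ terms.

\textbf{Step 1: normalization.}
For each term $t$, record for each type of $p^t$ an item of $\bar A_t$ with the highest score. There are at most $n^L$ possible records. Losing a factor $n^L$ in length, pass to a subsequence with a common record. The recorded items then belong to every $\bar A_s$.

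Fix a term $t$. Write $A=A_t$ and $\Delta=\Delta^t$, and let $(w,\theta)$ be the parameters of $p^t$. Rescale the scores of each type, including that of item $0$, so that $\Theta_c(A)=1$. Then $\theta_{c,i}\le1$ for $i\in\bar A$, and the recorded item of type $c$ has score at least $1/n$.

Below, $S$ is any set of the subsequence. Define
\begin{itemize}
\item $u_c=\max\{-\delta,\log_B(w_c/\eps)\}$, which lies in $[-\delta,1]$;
\item $\ell_c(S)$, the number $\log_B\Theta_c(S)$ clipped to $[0,1]$;
\item the capped denominator $\Theta_c^\tau(S)=\sum_{j\in\bar S}\min\{\theta_{c,j},B^\tau\}$, for $\tau\in(0,1]$.
\end{itemize}
These satisfy
\begin{equation}\label{eq:facts}
w_c\le\eps B^{u_c},\qquad\frac1{\Theta_c(S)}\le nB^{-\ell_c(S)},\qquad\frac1n\le\Theta_c^\tau(S)\le nB^\tau,\qquad\Theta_c^\tau(A)=1.
\end{equation}
If $\ell_c(S)<\tau$, no score in $\bar S$ is capped, so $\Theta_c^\tau(S)=\Theta_c(S)$. Otherwise $1\le\Theta_c^\tau(S)\le\Theta_c(S)$. In both cases,
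\begin{equation}\label{eq:cap}
0\le\frac1{\Theta_c^\tau(S)}-\frac1{\Theta_c(S)}\le\ind\{\ell_c(S)\ge\tau\}.
\end{equation}

\textbf{Step 2: deleting types leaves an error at $A$.}
Let $I\subseteq[L]$ and $w(I)=\sum_{c\in I}w_c$. Consider the vector
\[
v_i=\sum_{c\notin I}w_c\theta_{c,i}-p_i^*(A),\qquad i\in\bar A.
\]
Its coordinates sum to $-w(I)$, so $\|v\|_1\ge w(I)$. Its $\ell_1$-distance from $\Delta(A)$ is $w(I)$, so $\|v\|_1\ge\eps-w(I)$. Together these give $\|v\|_1\ge\frac12\max\{w(I),\eps\}\ge\frac12\eps B^{u(I)}$. We can therefore choose $i=i(I)\in\bar A$ with
\begin{equation}\label{eq:v}
|v_i|\ge\eps B^{u(I)}/(2n).
\end{equation}

\textbf{Step 3: one polynomial for each pair $(I,\tau)$.}
With this $i$, define
\[
G(S)=\sum_{c\notin I}\frac{w_c\theta_{c,i}\,x_i(S)}{\Theta_c^\tau(S)}-p_i^*(S),\qquad F_{I,\tau}(S)=\frac{G(S)}{v_i}\prod_{c\notin I}\Theta_c^\tau(S).
\]
Then $F_{I,\tau}(A)=1$. Moreover, $F_{I,\tau}$ is a polynomial of degree at most $L+1$ in the $2n$ quantities $x_j(S)$ and $p_j^*(S)$, which do not depend on $t$.

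By \eqref{eq:facts}, $|G(S)|\le n$. With \eqref{eq:v}, this gives $|F_{I,\tau}(S)|\le\kappa B^{L+1}\le B^{L+2}$ on the whole subsequence.

Now let $S=A_s$ with $s<t$, so that $|\Delta_i(S)|\le\eps B^{-\delta}$. We have the identity
\[
G(S)=\Delta_i(S)-\sum_{c\in I}\frac{w_c\theta_{c,i}\,x_i(S)}{\Theta_c(S)}+\sum_{c\notin I}w_c\theta_{c,i}\,x_i(S)\Big(\frac1{\Theta_c^\tau(S)}-\frac1{\Theta_c(S)}\Big).
\]
Using $\theta_{c,i}\le1$, \eqref{eq:facts} and \eqref{eq:cap},
\[
|G(S)|\le\eps\Big(B^{-\delta}+n\sum_{c\in I}B^{u_c-\ell_c(S)}+\sum_{c\notin I:\ \ell_c(S)\ge\tau}B^{u_c}\Big).
\]
The right side has at most $L+1$ terms. The product of the capped denominators is at most $n^LB^{L\tau}$. With \eqref{eq:v} we obtain
\begin{equation}\label{eq:F}
|F_{I,\tau}(A_s)|\le\kappa\,B^{\varphi_{I,\tau}(u,\ell(A_s))}\qquad\text{for all }s<t.
\end{equation}

\textbf{Step 4: the product.}
Take the list that Lemma~\ref{lem:balance} provides for $u$, and put $X_{ts}=\prod_kF_{I_k,\tau_k}(A_s)$. Do this for every $t$. Then $X_{tt}=1$ and $|X_{ts}|\le B^{(L+2)J}$. For $s<t$, \eqref{eq:F} gives $|X_{ts}|\le\kappa^J/B=1/T$, so $\sum_{s<t}X_{ts}^2\le1$.

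Every row of $X$ evaluates a polynomial of degree at most $(L+1)J$ at the same points of $\R^{2n}$. So $X$ has rank at most $(2n+1)^{(L+1)J}$.

By Lemma~\ref{lem:rank} and Step 1, the original sequence has at most $K^{C_1}\log T$ terms, where $C_1$ depends only on $L$ and $\delta$. Here we use $K\ge2$ to absorb constant factors. Lemma~\ref{lem:regret} with $\eta^{-1}=(T\kappa^J)^\delta$ gives $\Reg_T\le K^{C_2(L,\delta)}T^{1/2+\delta}\log T$. Applying this with $\delta/2$ removes the logarithm. \qed

\subsection{A Lemma for the Lower Bounds}

This is the usual change-of-measure argument, with an allowance for assortments that are informative but costly. All sets in it have size at most $m$.

\begin{lemma}\label{lem:needle}
Let $\cA_1,\dots,\cA_N$ be disjoint families of assortments with union $\cA$, where $N\ge4$. Let $q,g^1,\dots,g^N$ be choice models and let $\alpha,\gamma,\mu\in(0,1]$. Suppose that for every $a$:
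\begin{enumerate}
\item[(i)] every $S\notin\cA$ is suboptimal by at least $\gamma$ under $q$;
\item[(ii)] $g^a(S)=q(S)$ for all $S\in\cA\setminus\cA_a$;
\item[(iii)] some $S^a\in\cA_a$ is optimal under $q$ and has $\cR(S^a,g^a)\ge\cR(S^a,q)+\alpha$;
\item[(iv)] $g_i^a(S)\le q_i(S)/\mu$ for all $i$ and $S$.
\end{enumerate}
Let $T\ge N^3/\gamma^2$ and $\zeta=\frac18\sqrt{\mu N/T}$. Then every algorithm has regret at least $\frac\alpha{16}\sqrt{\mu NT}$ under $q$ or under one of the models $p^a=(1-\zeta)q+\zeta g^a$.
\end{lemma}

\begin{proof}
The claimed bound is $\alpha\zeta T/2$, so assume the regret under $q$ is at most $\zeta T$. Note that $\zeta\le\gamma/(8N)$. By (i), the expected number of rounds outside $\cA$ under $q$ is at most $T/(8N)$. Let $T_a$ count the rounds in $\cA_a$, and choose $a$ with $\E_qT_a\le T/N$.

Bound KL by $\chi^2$, and use $p^a\ge q/2$ and (iv). For every $S$,
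\[
\mathrm{KL}\big(q(S)\,\|\,p^a(S)\big)\le2\zeta^2\sum_{i:\,q_i(S)>0}\frac{(g_i^a(S)-q_i(S))^2}{q_i(S)}\le\frac{2\zeta^2}\mu .
\]
By (ii), the divergence is zero on $\cA\setminus\cA_a$. By the chain rule, the two laws of the history have divergence at most $\frac{2\zeta^2}\mu\cdot\frac{9T}{8N}<\frac18$. Pinsker's inequality gives $\E_{p^a}T_a\le T/N+T/4\le T/2$.

Let $R$ be the optimal revenue under $q$. Under $p^a$, the set $S^a$ earns at least $R+\alpha\zeta$. Every set outside $\cA_a$ earns at most $R$, by (i), (ii) and $\zeta\le\gamma$. So the regret under $p^a$ is at least $\alpha\zeta T/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We describe a ranking by a list. The type buys the first offered item of its list, and chooses $0$ if there is none. Repeated entries are ignored. Let $k=\lfloor K/2d\rfloor\ge4$. We first treat case (a).

\textbf{Items.} For $j\in[d]$ and $i\in[k]$ there is a \emph{product} $(j,i)$ of revenue $\frac14+\frac i{8k}$ and a \emph{guard} $(j,i)'$ of revenue $1-\frac i{4k}$. Leftover items appear on no list. For $a\in[k]^d$, let $\cA_a$ consist of the assortments whose products are exactly $(1,a_1),\dots,(d,a_d)$. Let $S^a$ consist of these products and their guards, so $|S^a|=2d\le m$.

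\textbf{The base model.} The model $q$ has $3d+1$ types, each of frequency $\mu=1/(3d+1)$. One has the empty list. For each group $j$ there are three more:
\begin{itemize}
\item one lists $(j,1),(j,2),\dots,(j,k)$;
\item one lists $(j,k),(j,k-1),\dots,(j,1)$;
\item a \emph{guard type} lists $(j,k)',(j,k),(j,k-1)',(j,k-1),\dots,(j,1)',(j,1)$.
\end{itemize}
If no product of group $j$ is offered, these three types pay at most $1$ in total. Otherwise let $i\le i'$ be the smallest and largest offered product indices in the group. The guard type pays at most $1-\frac{i'}{4k}$, so the total is at most
\[
\frac12+\frac{i+i'}{8k}+1-\frac{i'}{4k}=\frac32-\frac{i'-i}{8k}.
\]
Each $S^a$ attains $\frac32$ in every group and is therefore optimal. Condition (i) holds with $\gamma=\mu/(8k)$.

\textbf{The hidden types.} Fix $a$. Split the products of group $j$ in two ways:
\begin{align*}
Y_{2j-1}&=\{(j,i):i\ge a_j\},& Z_{2j-1}&=\{(j,i):i<a_j\},\\
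Y_{2j}&=\{(j,i):i\le a_j\},& Z_{2j}&=\{(j,i):i>a_j\}.
\end{align*}
List the initial segments $Z_{2j-1}$ and $Y_{2j}$ in increasing order. List the final segments $Y_{2j-1}$ and $Z_{2j}$ in decreasing order. Define $2d+1$ hidden types:
\begin{align*}
\text{type }0:&\quad Z_1,Z_2,\dots,Z_{2d},\ \text{then }(1,1),\dots,(1,k);\\
\text{type }b\in[2d]:&\quad Y_b,Z_{b+1},\dots,Z_{2d}.
\end{align*}
The model $g^a$ gives frequency $\mu$ to each hidden type and to each of the $d$ guard types.

By the way the segments are listed, a hidden type always chooses $0$ or the smallest or largest offered product of some group. Each of these has probability at least $\mu$ under $q$, as does the choice of a guard type. This gives (iv).

\textbf{Cancellation.} Let $S\in\cA_s$ for some $s\in[k]^d$. For each $b$, exactly one of $Y_b$ and $Z_b$ meets $S$. It does so in the product $(j,s_j)$, where $j=\lceil b/2\rceil$. Let all hidden types read their lists in parallel, reading the segments with index $b$ at stage $b$.

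We claim that before stage $b$, exactly one of the types $0,\dots,b-1$ has not yet bought. This is clear for $b=1$. If $Y_b$ meets $S$, type $b$ buys $(j,s_j)$ and the waiting type keeps waiting. If $Z_b$ meets $S$, the waiting type buys $(j,s_j)$ and type $b$ waits. This proves the claim, and shows that each stage sells exactly one copy of its product.

After stage $2d$, each offered product has been sold twice and one type is waiting. That type is type $0$ if and only if every $Y_b$ meets $S$, that is, $s=a$.

If $s\ne a$, the waiting type chooses $0$. The hidden types then make the same multiset of choices as the $2d+1$ non-guard types of $q$, which gives (ii). If $s=a$, type $0$ buys $(1,a_1)$, which gives (iii) with $\alpha=\mu/4$.

\textbf{Conclusion.} Each $p^a$ has at most $(3d+1)+(2d+1)\le L$ types. With $N=k^d$ and $K\ge8d$, we have $N^3/\gamma^2=64(3d+1)^2k^{3d+2}\le K^{3d+4}$. Lemma~\ref{lem:needle} gives regret at least $\frac1{64}\mu^{3/2}\sqrt{k^dT}$. Since $\mu\ge1/(4d)$, this proves case (a).

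For case (b), remove the guards and the guard types, give all products revenue $1$, and put $\mu=1/(2d+1)$. Since $m=d$, an assortment outside $\cA$ misses a whole group. The same argument applies with $\gamma=\alpha=\mu$ and $4d+2$ types. \qed

\subsection{Proof of Theorem~\ref{thm:lowerb}}

All revenues equal $1$. Reserve $m-d$ \emph{filler} items. From the rest, form $d$ groups of $k=\lfloor(K-m+d)/d\rfloor\ge\max\{4,K/2m\}$ products. Scores that are not specified are $0$. For $s\in[k]^d$, let $S^s$ consist of the fillers and the products $(j,s_j)$, and let $\cA_s=\{S^s\}$.

Fix $a$ and write $y_j=\ind\{s_j=a_j\}$. Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, where coordinate $j\ge1$ stands for the offered product of group $j$. For a nonnegative vector $v\neq0$ put $[v]=v/\|v\|_1$. Suppose that $v_0$ is constant, that $v_j$ depends only on $y_j$, and that $v_j\le v_0$. Then $[v]$ is the choice distribution on $S^s$ of one PL type with scores at most $1$.

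\textbf{Cancellation.} Start with $d+1$ types of mass $1$ each:
\[
\Big[(h+3)e_0+e_1+\sum_{i=1}^dy_ie_i\Big],\qquad h=0,\dots,d.
\]
We add types in $d$ steps. After step $j$, the mass-weighted sum of all types will have the form
\begin{equation}\label{eq:inv}
\sum_{h=0}^{d+j}\omega_h\Big[v^h+\sum_{i>j}y_ie_i\Big],\qquad\|v^h\|_1=h+4,
\end{equation}
with $\omega_h>0$ and $v^h$ independent of $y$. This holds for $j=0$.

In step $j+1$, add for each $h$ the type $\big[v^h+(1-y_{j+1})e_{j+1}+\sum_{i>j+1}y_ie_i\big]$ with mass $\omega_h$. For either value of $y_{j+1}$, the new sum is
\[
\sum_h\omega_h\Big(\Big[v^h+\sum_{i>j+1}y_ie_i\Big]+\Big[v^h+e_{j+1}+\sum_{i>j+1}y_ie_i\Big]\Big).
\]
The terms with $v^h+e_{j+1}$ and $v^{h+1}$ have the same denominator. They merge into one term whose vector is their weighted average, which restores \eqref{eq:inv}.

After step $d$ the sum does not depend on $y$. We have used $(d+1)+\sum_{j=1}^d(d+j)$ types. In each of them, coordinate $0$ is at least $3$ and every other coordinate is at most $2$. Normalize the total mass to $1$, and call the resulting distribution $\pi$. Since $\pi_j\le\pi_0$, a single PL type $f$, with scores at most $1$ and independent of $a$, has distribution $\pi$ on every $S^s$.

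\textbf{The hidden gain.} The Cauchy matrix $\big(1/(h+4+z)\big)_{h,z=0}^d$ is invertible. So there are numbers $|\xi_h|\le\frac12$ and $\alpha_0>0$, depending only on $d$, with
\[
\sum_{h=0}^d\frac{\xi_h}{h+4+z}=\alpha_0\ind\{z=d\},\qquad z=0,\dots,d.
\]
Add $\xi_h(e_1-e_0)$ to the vector of starting type $h$. The denominators do not change, and the scores stay in $[0,1]$. Call the modified mixture $f^a$. It equals $f$ on $S^s$ for every $s\ne a$. On $S^a$ its revenue exceeds that of $f$ by a positive constant depending only on $d$.

\textbf{Making other assortments costly.} Let $q'$ be the uniform mixture of $d$ types, where type $j$ gives score $1$ to the products of group $j$. If $z_j$ products of group $j$ are offered, its revenue is $\frac1d\sum_jz_j/(1+z_j)$. For integers $z\ge0$,
\[
\frac z{1+z}\le\frac12+\frac{z-1}4-\frac1{12}\ind\{z\ne1\}.
\]
An assortment that contains all fillers has $\sum_jz_j\le d$. Unless it is one of the $S^s$, it therefore earns at least $1/(12d)$ less than they do under $q'$.

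Let $q''$ be one type that gives score $1$ to the fillers. Under $q''$, omitting a filler loses at least $1/(m(m+1))$. With $\lambda=1/(48d)$ and $\lambda'=1/(4m(m+1))$, set
\[
q=(1-\lambda')q''+\lambda'\big((1-\lambda)q'+\lambda f\big).
\]
Define $g^a$ in the same way, with $f^a$ in place of $f$.

All the sets $S^s$ earn the same revenue under $q$. By the choice of $\lambda$ and $\lambda'$, every other assortment earns less by a positive constant. So (i), (ii) and (iii) of Lemma~\ref{lem:needle} hold. Condition (iv) holds because $q'$ gives probability at least $1/(d(m+1))$ to item $0$ and to each offered product. The constants $\alpha,\gamma,\mu$ are bounded below in terms of $m$ alone.

Each $p^a$ uses at most $(3d^2+5d+6)/2\le2(d+1)^2$ types. Lemma~\ref{lem:needle} with $N=k^d$ completes the proof. \qed

\end{document}
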